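# The limits of the weighting condition for asynchronous iteration with time-varying delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strikwerda proved that shared memory asynchronous iteration with randomly chosen components converges in mean square when the iteration matrix is a contraction in a diagonally weighted Euclidean norm. The update probabilities are arbitrary, but the delays are drawn independently from one distribution with finite mean. We determine how far this extends to time-varying delays that are independent of the components chosen and eventually discard old data. Let $\kappa$ be the ratio of the largest to the smallest update rate. The exact bound on the weighted norm that guarantees convergence of the expectation in every dimension is $1/g(\kappa)$, where $g$ is given by a variational formula and $\frac14\ln\kappa\le g(\kappa)^2\le 1+\frac14\ln\kappa$. This bound is less than 1 whenever $\kappa>1$. Above it we construct systems with periodic delays that diverge with probability one from every non-zero initial error. The threshold for the variance is also asymptotic to $2/\sqrt{\ln\kappa}$. For nonlinear contractions it is exactly $(1+e^{-1}\ln\kappa)^{-1/2}$.

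*AMS classification:* 65F10

*Keywords:* Asynchronous iteration; Time-varying delay; Joint spectral radius

## 1. Introduction

Chazan and Miranker [6] showed that every asynchronous iteration for $(I-B)x=d$ converges precisely when $\rho(|B|)<1$. Strikwerda [17] chose the components and the delays at random. In the shared memory case he obtained convergence of the variance under the weaker *weighting condition* that $B^{\mathrm T}DB<D$ for some positive diagonal matrix $D$. He remarked that the update probabilities have little bearing on this result.

His proof draws each delay afresh from a fixed distribution. Much later work assumes only that the delays are independent of the components chosen. This allows a load that changes with time and delays that are correlated. The results of [1,5,8,14] are of this kind, with a step size that is restricted in terms of the delays. Closest to the present paper is the work of Wu, Liu, Magnússon and Johansson [19], who prove convergence of the unrelaxed iteration under delay-free conditions when the components are equally likely. Mean square stability with independent delays and equal probabilities is studied in [11]. We know of no earlier sharp condition for unequal probabilities and time-varying delays.

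Thus the weighting condition tolerates unequal probabilities, and it tolerates time-varying delays. In this paper we show that it does not tolerate both together, and we measure the loss. Frequently updated components record recent reads, while rarely updated components record older ones. By changing what is read over time, the delays can assemble parts of several old iterates into one larger iterate.

The loss is determined exactly for the expectation, and asymptotically for the variance. Suppose in addition that there are at most $N$ components and that the delays are at most $\tau$. Then the threshold for the variance is, up to absolute constant factors,
$$\min\{N,\ 1+\ln\kappa,\ \ln\tau\}^{-1/2}.$$
When the probabilities are unrestricted, the condition of Chazan and Miranker returns. Every matrix with $\rho(B)<1<\rho(|B|)$ has a divergent expectation for suitable probabilities and periodic delays.

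We begin with the model and a criterion for the expectation, from which we compute the threshold. We then treat the variance, divergence with probability one, and nonlinear maps. The last two sections compare the thresholds and give conclusions.

## 2. A probabilistic model with time-varying delays

Let $B$ be a real $N$ by $N$ matrix with $N\ge2$. We take $d=0$, so that $x^\nu$ is the error, and we take $x^0$ to be non-random. The components $\ell_0,\ell_1,\dots$ are independent, with $\operatorname{Prob}(\ell_\nu=\ell)=p_\ell>0$. Step $\nu$ has a delay $q_\nu\ge0$ and reads the iterate with index $r_\nu=\max(\nu-q_\nu,0)$:
$$x^{\nu+1}_\ell=\begin{cases}(Bx^{r_\nu})_\ell,&\ell=\ell_\nu,\\ x^\nu_\ell,&\ell\ne\ell_\nu.\end{cases}\tag{2.1}$$

**Definition 2.1.** The delays are *admissible* if the sequence $(q_\nu)$ is independent of the sequence $(\ell_\nu)$ and $r_\nu\to\infty$ with probability one.

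Bounded deterministic delays are admissible. So are the delays with finite mean in [17], by the Borel–Cantelli lemma. Following [17], we say that *the variance converges* if $E\|x^\nu\|^2\to0$.

The norm $\|\cdot\|$ is Euclidean. We set
$$\sigma(B)=\inf_D\|D^{1/2}BD^{-1/2}\|,$$
where $D$ ranges over the positive diagonal matrices. The weighting condition is $\sigma(B)<1$. Diagonal changes of variables preserve the form of (2.1).

Let $P=\operatorname{diag}(p_\ell)$. The *rate* of component $\ell$ is $\lambda_\ell=-\ln(1-p_\ell)$, and
$$\kappa(P)=\max_\ell\lambda_\ell\big/\min_\ell\lambda_\ell .$$
This differs from $p_{\max}/p_{\min}$ by a factor of at most $1/(1-p_{\max})$. With $\Lambda=\operatorname{diag}(\lambda_\ell)$, define
$$K_t=P(I-P)^t=\int_t^{t+1}\Lambda e^{-\Lambda s}\,ds,\qquad t=0,1,\dots.\tag{2.2}$$
The diagonal entries of $K_t$ are written $k_\ell(t)$. Note that $\sum_tK_t=I$.

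If the read indices $r_\nu$ are mutually independent, then $m^\nu=Ex^\nu$ satisfies
$$m^{\nu+1}=(I-P)m^\nu+PB\sum_{\mu\le\nu}\operatorname{Prob}(r_\nu=\mu)\,m^\mu .\tag{2.3}$$
For deterministic delays this gives
$$m^\nu=(I-P)^\nu x^0+\sum_{t<\nu}K_tB\,m^{r_{\nu-1-t}}.\tag{2.4}$$
A *phase* is a run of consecutive steps. A step of a phase has *age* $t$ if exactly $t$ further steps of the phase follow it.

Most of our convergence proofs use the following form of a standard argument, cf. [2,4].

**Lemma 2.1.** *Let $\Phi$ be a non-decreasing, positively homogeneous function of non-negative sequences $(v_t)_{t\ge0}$, with $\lim_{\beta\downarrow1}\Phi((\beta^t)_t)<1$. Let $r_\nu\to\infty$ be deterministic, and suppose that*
$$0\le u_\nu\le C\eta^\nu+\Phi\big((u_{r_{\nu-1-t}})_{t\ge0}\big),$$
*where $0<\eta<1$ and the terms with $t\ge\nu$ are zero. Then $u_\nu\to0$, and $u_\nu$ has a bound that does not depend on the delays. If $q_\nu\le\tau$, the convergence is geometric, uniformly over such delays.*

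**Proof.** Choose $\beta\in(1,1/\eta)$ with $\theta=\beta^2\Phi((\beta^t)_t)<1$. Let $\nu_0=0$, and let $\nu_{k+1}$ be the least integer greater than $\nu_k$ such that $r_\mu\ge\nu_k$ for all $\mu\ge\nu_{k+1}$. Put $n(\nu)=k$ for $\nu_k\le\nu<\nu_{k+1}$.

We have $n(\nu)\le\nu$ and $n(r_{\nu-1-t})\ge n(\nu)-t-2$. Induction on $\nu$ then gives $u_\nu\le C(1-\theta)^{-1}\beta^{-n(\nu)}$. If $q_\nu\le\tau$, then $\nu_{k+1}\le\nu_k+\tau+1$. □

In each application $\Phi$ is built from geometrically decaying weights. The limit in the lemma is then $\Phi(\mathbf 1)$, where $\mathbf 1$ has all entries equal to 1. Since the bound is uniform, random admissible delays are handled by conditioning on them and using dominated convergence.

## 3. Convergence of the expectation

Let $G_t=K_tB$. For a word $w=(t_1,\dots,t_n)$ let $G_w=G_{t_1}\cdots G_{t_n}$. The sums $\Sigma_n=\sum_{|w|=n}\|G_w\|$ are finite and submultiplicative.

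**Definition 3.1.** $\rho_P(B)=\lim_{n\to\infty}\Sigma_n^{1/n}$.

Apart from normalization, this is the 1-norm joint spectral radius [9,18] of the family $(G_t)$. We have $\sum_{|w|=n}G_w=B^n$, and $\sum_{|w|=n}|G_w|\le|B|^n$ entrywise. Hence
$$\rho(B)\le\rho_P(B)\le\rho(|B|).\tag{3.1}$$
The first inequality is an equality when the probabilities are equal. Taking powers also shows that
$$\rho\Big(\sum_{|w|=n}\varepsilon_wG_w\Big)\le\rho_P(B)^n\qquad\text{if all }|\varepsilon_w|\le1.\tag{3.2}$$
Lower bounds of this type are studied in [13].

A *schedule* is a finite sequence $r_0,\dots,r_{T-1}$ of mutually independent read indices. By (2.3) it determines matrices $A_0=I,A_1,\dots,A_T$ with $m^\nu=A_\nu x^0$. We call $A_T$ the matrix of the schedule.

**Lemma 3.1.** *Let $\rho(B)<1$, $n\ge1$ and $0\le\varepsilon_w\le1$. Then $\sum_{|w|=n}\varepsilon_wG_w$ is a limit of matrices of schedules. If each $\varepsilon_w$ is 0 or 1, deterministic schedules suffice.*

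**Proof.** Call $X$ *attainable* if, for each $\delta>0$, every schedule has an extension in which some $A_\nu$ is within $\delta$ of $X$. The attainable matrices form a closed set containing $I$.

Let $(X_t)$ be a bounded sequence of convex combinations of attainable matrices. We claim that $\sum_tG_tX_t$ is attainable. Extend a given schedule until it contains approximations to the matrices that make up $X_0,\dots,X_J$. Let $A$ be its final matrix.

Append a phase of $T$ steps. The step of age $t$ reads the approximations belonging to $X_{\min(t,J)}$, with the convex weights as probabilities. By (2.3), the new final matrix is
$$(I-P)^TA+\sum_{t<T}G_t\tilde X_{\min(t,J)},$$
where $\tilde X_t$ approximates $X_t$. Taking $J$ large, then the approximations accurate, and then $T$ large proves the claim.

It follows that every power of $B$ is attainable, and hence so is 0. Thus $\varepsilon_wI$ is a convex combination of attainable matrices, and the lemma follows from the claim by induction on $n$. When the coefficients are 0 or 1, no random reads are used. □

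**Theorem 3.2.**

1. *If $\rho_P(B)<1$, then $Ex^\nu\to0$ for all admissible delays.*
2. *If $\rho(B)<1<\rho_P(B)$, then there are periodic deterministic delays and a vector $x^0$ with $\limsup\|Ex^\nu\|^{1/\nu}>1$.*

**Proof.** For the first part we use an adapted norm, as in [15]. Choose $\theta$ with $\rho_P(B)<\theta<1$, and set
$$\|c\|'=\sum_{n\ge0}\theta^{-n}\sum_{|w|=n}\|G_w^{\mathrm T}c\|.$$
Then $\sum_t\|G_t^{\mathrm T}c\|'\le\theta\|c\|'$. Let $u_\nu$ be the norm of $m^\nu$ dual to $\|\cdot\|'$. By (2.4), Lemma 2.1 applies with
$$\Phi(v)=\sup_{\|c\|'=1}\sum_tv_t\|G_t^{\mathrm T}c\|'.$$

The second part uses an argument of Berger–Wang type [3]. Over $\mathbb C$, put the $G_t$ simultaneously in block triangular form with irreducible diagonal blocks. The growth rate of $\Sigma_n$ is the largest of the corresponding rates for the diagonal blocks. Indeed, for two blocks with sums $\Sigma'_n$ and $\Sigma''_n$, the off-diagonal block contributes at most $C\sum_i\Sigma'_{i-1}\Sigma''_{n-i}$. The general case follows by induction. So some irreducible block family $(G'_t)$ has growth rate greater than 1.

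By Burnside's theorem, finitely many products $G'_{v_i}$ span all matrices of that size. Hence $\|Y\|\le C\sum_i|\operatorname{tr}(YG'_{v_i})|$ for every $Y$. It follows that $\sum_{|w|=n}|\operatorname{tr}G'_w|$ is unbounded in $n$.

A finite family of complex numbers has a subfamily whose sum has modulus at least one quarter of the sum of all the moduli. There is therefore a finite set $W$ of words of equal length with $|\operatorname{tr}\sum_{w\in W}G'_w|>N$. Consequently
$$\rho\Big(\sum_{w\in W}G_w\Big)>1.\tag{3.3}$$
Lemma 3.1 gives a deterministic schedule with $\rho(A_T)>1$. Repeating its delays periodically gives $m^{kT}=A_T^kx^0$. □

By (3.2) and (3.3), the condition $\rho_P(B)>1$ persists under small changes of $B$ and $P$.

**Theorem 3.3.** *For every $B$ we have $\sup_P\rho_P(B)=\rho(|B|)$. In particular, if $\rho(B)<1<\rho(|B|)$, then the expectation is unbounded for some $P$, some periodic deterministic delays and some $x^0$.*

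**Proof.** Take $p_\ell$ proportional to $\delta^{2\ell}$. Divide $[0,\infty)$ into intervals $I_1,\dots,I_N$ at the points $\delta^{1-2j}$, $1\le j<N$. As $\delta\to0$, the matrix $\Theta_j=\sum_{t\in I_j}K_t$ tends to $e_je_j^{\mathrm T}$.

Sum the products $\Theta_{j_1}B\cdots\Theta_{j_n}B$, each multiplied by the sign of $b_{j_1j_2}\cdots b_{j_nj_1}$. The trace of this sum tends to $\operatorname{tr}|B|^n$. By (3.2),
$$\sup_P\rho_P(B)^n\ge N^{-1}\operatorname{tr}|B|^n.$$
Now use $\limsup(\operatorname{tr}|B|^n)^{1/n}=\rho(|B|)$, (3.1) and Theorem 3.2. □

For example, $B=0.6\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ satisfies the weighting condition and has $\rho(|B|)=1.2$.

## 4. The threshold for the expectation

We now limit the spread of the rates.

**Definition 4.1.** For $\kappa\ge1$ let
$$g(\kappa)=\sup\int_0^\infty\|\Lambda e^{-\Lambda s}c\|\,ds .$$
The supremum is over all dimensions, all diagonal matrices $\Lambda$ with entries in $[1,\kappa]$, and all unit vectors $c$.

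The integral does not change when $\Lambda$ is multiplied by a positive number. So (2.2) gives
$$\sum_t\|K_tc\|\le g(\kappa(P))\,\|c\|.\tag{4.1}$$

**Lemma 4.1.** *We have $g(1)=1$, $g(\kappa)>1$ for $\kappa>1$, and*
$$\tfrac14\ln\kappa\le g(\kappa)^2\le1+\tfrac14\ln\kappa .$$

**Proof.** By dominated convergence, $g(\kappa)$ is the supremum of $\int_0^\infty f(s)\,ds$, where
$$f(s)^2=\int\lambda^2e^{-2\lambda s}\,d\pi(\lambda)$$
and $\pi$ is a probability measure on $[1,\kappa]$. We have $f(s)\ge\int\lambda e^{-\lambda s}d\pi$, and the right-hand side has integral 1. If $\pi$ has two atoms, the inequality is strict for almost all $s$. This proves the first two assertions.

For the lower bound take $d\pi=d\lambda/(\lambda\ln\kappa)$. The function $F(s)=(1+2s)e^{-2s}$ decreases from 1 to 0, and
$$f(s)=\frac{\sqrt{F(s)-F(\kappa s)}}{2s\sqrt{\ln\kappa}}\ge\frac{F(s)-F(\kappa s)}{2s\sqrt{\ln\kappa}}.$$
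By Frullani's formula, the last expression has integral $\frac12\sqrt{\ln\kappa}$.

For the upper bound, let $a\approx1.256$ be the positive root of $e^a=1+2a$. Define
$$\psi(s)=\begin{cases}e^{\kappa s}/\kappa,&s<a/\kappa,\\4s,&a/\kappa\le s\le a,\\e^s,&s>a.\end{cases}$$
Then $\int_0^\infty ds/\psi=1+\frac14\ln\kappa$. By the Cauchy–Schwarz inequality it suffices to show that $\int f^2\psi\le1$. Since $\int_0^\infty4s\lambda^2e^{-2\lambda s}ds=1$, this will follow from
$$\int_0^\infty e^{-2\lambda s}(\psi(s)-4s)\,ds\le0\qquad(1\le\lambda\le\kappa).\tag{4.2}$$

With $\chi(s)=e^s-4s$, the left-hand side of (4.2) is
$$\kappa^{-2}\int_0^ae^{-2(\lambda/\kappa)s}\chi(s)\,ds+\int_a^\infty e^{-2\lambda s}\chi(s)\,ds .$$
By the choice of $a$, the function $e^{-2s}\chi(s)$ has integral zero on each of $(0,a)$ and $(a,\infty)$. Also, $\chi$ is convex and $\chi(a)<0<\chi(0)$.

On $(0,a)$, therefore, $\chi$ changes sign once, from positive to negative, and the extra factor $e^{2(1-\lambda/\kappa)s}$ is non-decreasing. On $(a,\infty)$ it changes sign once, from negative to positive, and the extra factor $e^{-2(\lambda-1)s}$ is non-increasing. So both integrals are non-positive. □

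**Theorem 4.2.** *For all $B$ and $P$,*
$$\rho_P(B)\le g(\kappa(P))\,\sigma(B).$$
*Conversely, if $\gamma g(\kappa)>1$, then there are an orthogonal matrix $Q$ and probabilities $P$ with $\kappa(P)\le\kappa$ and $\rho_P(\gamma Q)>1$.*

**Proof.** Repeated use of (4.1) gives
$$\sum_{|w|=n}\|G_wc\|\le\big(g(\kappa(P))\|B\|\big)^n\|c\|.$$
Since $\rho_P$ is invariant under diagonal similarity, the first assertion follows.

For the converse, choose $\Lambda$ and $c$ in Definition 4.1 whose integral exceeds $1/\gamma$. By approximating the $c_j^2$ with rational numbers and repeating rates, we may assume that $c$ has $k$ equal entries.

Let $\Lambda_d$ consist of $d/k$ copies of $\Lambda$, and let $\omega$ be uniformly distributed on the unit sphere of $\mathbb R^d$. As $d\to\infty$, the squared norm of $\omega$ on each of the $k$ groups of coordinates tends to $1/k$ in probability. We may therefore fix $d$ so that
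$$\gamma\,E\int_0^\infty\|\Lambda_de^{-\Lambda_ds}\omega\|\,ds>1.$$

Take $L$ blocks of $d$ components. Set $I-P=e^{-h\Lambda_d}$ on each block, with $h$ determined by $\operatorname{tr}P=1$. Then $\kappa(P)\le\kappa$, and $h\to0$ as $L\to\infty$. On each block, $K_t$ equals
$$\hat K_t=e^{-th\Lambda_d}-e^{-(t+1)h\Lambda_d}.$$
Thus $\sum_t\|\hat K_t\omega\|$ is the length of a polygon inscribed in the curve $s\mapsto e^{-\Lambda_ds}\omega$, and it tends to the length of the curve. By Fatou's lemma there is a $\delta>0$ with
$$\gamma\,E\sum_t\|\hat K_t\omega\|\ge1+\delta$$
for all large $L$.

Let $Q_1,\dots,Q_L$ be independent, uniformly distributed orthogonal $d$ by $d$ matrices. Let $Q$ have $Q_i$ in block position $(i,i+1)$, with indices modulo $L$, and zeros elsewhere. For $B=\gamma Q$ and $|w|=L$, the matrix $G_w$ is block diagonal, with first block
$$Y_w=\gamma^L\hat K_{t_1}Q_1\cdots\hat K_{t_L}Q_L .$$
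Successive conditioning gives $E\|Y_we_1\|=\gamma^L\prod_iE\|\hat K_{t_i}\omega\|$.

The map $Z\mapsto E|\operatorname{tr}(ZQ_L)|$ is a norm on $d$ by $d$ matrices. It is therefore at least $c_d\|Z\|$, where $c_d>0$ depends only on $d$. Conditioning on $Q_1,\dots,Q_{L-1}$ gives $E|\operatorname{tr}Y_w|\ge c_dE\|Y_w\|$. Hence, for large $L$,
$$E\sum_{|w|=L}|\operatorname{tr}Y_w|\ge c_d(1+\delta)^L>d.$$
Fix matrices $Q_i$ for which the sum exceeds $d$, and apply (3.2) with $\varepsilon_w=\operatorname{sign}\operatorname{tr}Y_w$. □

By Theorem 3.2, the expectation converges for all admissible delays if $\kappa(P)\le\kappa$ and $\sigma(B)<1/g(\kappa)$. No larger constant has this property.

## 5. Convergence of the variance

**Theorem 5.1.** *Let the delays be admissible and let $\kappa=\kappa(P)$. Each of the following conditions implies that the variance converges:*

1. $\sigma(B)^2\min\{N,\,1+e^{-1}\ln\kappa\}<1$;
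2. $\sigma(B)\,(g(\kappa)+2)<1$;
3. $q_\nu\le\tau$ *for all* $\nu$, *where* $\tau\ge2$, *and* $\sigma(B)^2\,e\ln(\tau+1)<1$.

*If the delays are bounded by a constant, the convergence is geometric, and $x^\nu\to0$ with probability one.*

The case $\kappa=1$ of the first condition is the situation of [19].

**Proof.** After a diagonal change of variables, the condition holds with $\gamma=\|B\|$ in place of $\sigma(B)$. We condition on the delays and write $y^\nu=Bx^{r_\nu}$. Since $\ell_\nu$ is independent of $x^\nu$ and $y^\nu$,
$$E(x_\ell^\nu)^2=(1-p_\ell)^\nu(x^0_\ell)^2+\sum_{t<\nu}k_\ell(t)\,E(y_\ell^{\nu-1-t})^2.\tag{5.1}$$

*Condition 1.* Sum (5.1) over $\ell$. Lemma 2.1 applies with $u_\nu=E\|x^\nu\|^2$ and $\Phi(v)=\gamma^2\sum_tv_t\max_\ell k_\ell(t)$. Indeed, $\sum_t\max_\ell k_\ell(t)$ is at most $N$. By (2.2) it is also at most
$$\int_0^\infty\max_{1\le\lambda\le\kappa}\lambda e^{-\lambda s}\,ds=\int_0^{1/\kappa}\kappa e^{-\kappa s}ds+\int_{1/\kappa}^1\frac{ds}{es}+\int_1^\infty e^{-s}ds=1+\frac{\ln\kappa}e.\tag{5.2}$$

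*Condition 2.* We measure the second moment matrix by its largest eigenvalue instead of its trace. Let
$$u_\nu=\max_{\|c\|=1}\big(E(c\cdot x^\nu)^2\big)^{1/2}.$$
The vectors $\xi^\nu=(e_{\ell_\nu}e_{\ell_\nu}^{\mathrm T}-P)(y^\nu-x^\nu)$ are martingale differences, and
$$x^\nu=(I-P)^\nu x^0+\sum_{t<\nu}K_ty^{\nu-1-t}+\zeta^\nu,\qquad\zeta^\nu=\sum_{t<\nu}(I-P)^t\xi^{\nu-1-t}.$$
Fix $\nu$ and a unit vector $c$, and put $v_t=u_{r_{\nu-1-t}}$. For every vector $a$,
$$E(a\cdot y^{\nu-1-t})^2\le\gamma^2\|a\|^2v_t^2,\qquad E(a\cdot\xi^\mu)^2\le\sum_\ell p_\ell a_\ell^2\,E(y^\mu_\ell-x^\mu_\ell)^2 .$$
The martingale differences are orthogonal, so
$$E(c\cdot\zeta^\nu)^2\le2\sum_\ell c_\ell^2\sum_{t<\nu}k_\ell(t)\Big(E(y_\ell^{\nu-1-t})^2+E(x_\ell^{\nu-1-t})^2\Big).$$

We substitute (5.1) in the last term. This produces a geometrically decaying contribution from $x^0$, and the weights
$$\tilde k_\ell(t)=\sum_{i+j+1=t}k_\ell(i)k_\ell(j),$$
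whose sum is 1. By Minkowski's inequality, $u_\nu\le C\eta^\nu+\Phi(v)$ for some $\eta<1$, where
$$\Phi(v)=\gamma\max_{\|c\|=1}\sum_t\|K_tc\|v_t+\gamma\Big(2\max_\ell\sum_t\big(k_\ell(t)+\tilde k_\ell(t)\big)v_t^2\Big)^{1/2}.$$
By (4.1), $\Phi(\mathbf 1)\le\gamma(g(\kappa)+2)<1$, and Lemma 2.1 applies.

*Condition 3.* Let $a=\ln(\tau+1)>1$ and $a'=a/(a-1)$. For a non-negative sequence $f$, put
$$f^*_\mu=\sup_{j\ge1}\frac{f_{\mu+1}+\dots+f_{\mu+j}}{j}.$$
The maximal theorem of Hardy and Littlewood [7] states that $\|f^*\|_{a'}\le a\|f\|_{a'}$.

Choose $\beta>1$ with $\beta(1-p_{\min})<1$, and put $U_\nu=\beta^\nu E\|x^\nu\|^2$. The weights $\beta^{t+1}k_\ell(t)$ decrease with $t$. Their sum is at most a number $c_\beta$ that tends to 1 as $\beta\downarrow1$. Summation by parts gives
$$\sum_t\beta^{t+1}k_\ell(t)f_{\mu+1+t}\le c_\beta f^*_\mu\qquad\text{for every }\ell.$$

Let $f$ be supported in $[0,n]$, with $\|f\|_{a'}=1$. Multiply (5.1) by $\beta^\nu f_\nu$ and sum over $\ell$ and $\nu$. Each iterate is read at most $\tau+1$ times, so
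$$\sum_\nu f_\nu U_\nu\le C+c_\beta\beta^\tau\gamma^2\sum_{\mu<n}f^*_\mu U_{r_\mu}\le C+c_\beta\beta^\tau\gamma^2\,a(\tau+1)^{1/a}\Big(\sum_{\nu\le n}U_\nu^a\Big)^{1/a}.$$
Since $(\tau+1)^{1/a}=e$, the last coefficient is less than 1 for $\beta$ near 1. Taking the supremum over $f$ bounds $\sum_{\nu\le n}U_\nu^a$ independently of $n$ and of the delays. Thus $E\|x^\nu\|^2=O(\beta^{-\nu})$.

In all three cases, geometric convergence gives $E\sum_\nu\|x^\nu\|^2<\infty$, and hence convergence with probability one. □

A single symmetric example shows that the orders in $N$, $\kappa$ and $\tau$ are all correct. Let $H$ be Sylvester's Hadamard matrix. It is symmetric, has entries $\pm1$, and satisfies $H^2=NI$.

**Theorem 5.2.** *Let $N\ge4096$ be a power of 2. Let $B=(24/N)H$, so that $\|B\|=24/\sqrt N$, and let $p_\ell=2^{-\ell}/(1-2^{-N})$, so that $\kappa(P)\le2^N$. Then the expectation is unbounded for some $x^0$ and some mutually independent delays that are bounded by $CN^32^N$. Here $C$ is an absolute constant.*

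**Proof.** By (2.3) we can arrange that $m^{\nu+1}=(I-P)m^\nu+Py$, where $y$ is any point in the convex hull of $Bm^0,\dots,Bm^\nu$. Suppose that this hull contains $z\pm Re_j$ for every $j$.

Consider a phase of $T=2^N-1$ steps. At the ages $2^{j-1}-1\le t<2^j-1$, use $y=z+\alpha_je_j$ with $|\alpha_j|\le R$. The phase takes the expectation $m$ to $m'$, where
$$m'-z=(I-P)^T(m-z)+\sum_j\theta_j\alpha_je_j$$
and
$$\theta_j=(1-p_j)^{2^{j-1}-1}\big(1-(1-p_j)^{2^{j-1}}\big)\ge\tfrac12(1-e^{-1/2})>\tfrac16 .$$
So one phase can lead from any point of the cube $\|m-z\|_\infty\le R/12$ to any other.

A *generation* first uses $y=z$ until $m$ lies in this cube. It then visits the $2N$ points $z\pm(R/12)He_j$. Their images under $B$ are $Bz\pm2Re_j$. The next generation can therefore run with $(Bz,2R)$ in place of $(z,R)$, reading only these $2N$ iterates. Since $R$ doubles each time, the expectation is unbounded.

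To start, let $x^0=(I-B)^{-1}\mathbf 1$ and read $x^0$ for $N$ steps. Then
$$m^\mu=Bx^0+(I-P)^\mu\mathbf 1,\qquad\|m^\mu\|\le2\sqrt N\qquad(0\le\mu\le N).$$
The numbers $1,1-p_1,\dots,1-p_N$ are at least $2^{-N}$ apart. By Vandermonde's formula, the simplex with vertices $Bm^\mu$ has volume at least $2^{-O(N^3)}$. Its diameter is at most $2\sqrt N$. Its inscribed ball thus has radius $R\ge2^{-O(N^3)}$ and a center $z$ with $\|z\|\le\sqrt N$.

Every generation begins with $\|m-z\|_\infty\le R/24+3\sqrt N$. Each step with $y=z$ multiplies this distance by at most $1-2^{-N}$. So each generation lasts $O(N^32^N)$ steps, and the delays are of the same order. □

## 6. Divergence with probability one

A divergent expectation could be caused by rare sequences of components, which the probabilistic model is meant to discount. We now show that the threshold cannot be raised by discarding them.

**Theorem 6.1.** *Let $\kappa>1$ and $\gamma>1/g(\kappa)$. There are a matrix $B$ with $\|B\|<\gamma$, probabilities with $\kappa(P)\le\kappa$, and periodic deterministic delays such that, for every $x^0\ne0$,*
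$$\liminf_{\nu\to\infty}\nu^{-1}\ln\|x^\nu\|>0\quad\text{with probability one.}$$

**Proof.** We may assume that $\gamma<1$.

*Step 1: an expanding schedule.* By Theorem 4.2 there is a system $(B_0,P_0)$, of size $n$ say, with $\|B_0\|<\gamma$, $\kappa(P_0)\le\kappa$ and $\rho_{P_0}(B_0)>1$. The last condition is open. We move $P_0$ slightly towards equal probabilities and then perturb both matrices. So we may assume that $B_0$ is invertible and has no zero entry, and that the probabilities are distinct.

For this system let
$$\mathcal X_k=\Big\{\sum_{|w|=k}\varepsilon_wG_w:\ \varepsilon_w\in[-1,1]\Big\}.$$
These sets are convex and symmetric, and $\mathcal X_j\mathcal X_k\subset\mathcal X_{j+k}$. The $K_t$ span the diagonal matrices. The span of $\mathcal X_2$ therefore contains every $e_ie_i^{\mathrm T}B_0e_je_j^{\mathrm T}B_0$, and hence every matrix. So there is a $c>0$ with $c\,e_ie_j^{\mathrm T}\in\mathcal X_2$ for all $i,j$.

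Some member of $\mathcal X_k$ has an entry of size at least $\Sigma_k/n^2$. Multiplying it on both sides by members of $\mathcal X_2$ shows that $\mathcal X_{k+4}$ contains all the matrices $\pm c^2n^{-2}\Sigma_ke_ie_j^{\mathrm T}$. Thus $\mathcal X_k$ contains a ball about 0 whose radius tends to infinity with $k$.

For $X\in\mathcal X_k$, Lemma 3.1 applies to $(X+B_0^k)/2$. It follows that every matrix is a limit of matrices of schedules. Fix a schedule, of length $S$ say, whose matrix $\bar A$ satisfies
$$\|\bar AB_0v\|_\infty\ge4\|v\|_\infty\quad\text{for all }v.\tag{6.1}$$
By approximating $5B_0^{-1}$ and using continuity, we may take its probabilities $\pi_{ij}=\operatorname{Prob}(r_i=j)$ to be rational, with a common denominator $J$.

*Step 2: replication.* Replace each component by a group of $M$ components, so that $N=nM$. From now on $M$ is large, and the positive constants $c$ and $C$ do not depend on it. Let $\bar x\in\mathbb R^n$ be the vector of group averages of $x$.

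A component in group $a$ is given the rate $h\lambda_a$, where $\lambda_a$ is the rate in $P_0$ and $h$ makes the probabilities sum to 1. This preserves $\kappa(P_0)$. Both $h$ and the probabilities lie between $c/M$ and $C/M$. For $\ell$ in group $a$, set
$$(Bx)_\ell=(1-\varepsilon)(B_0\bar x)_a+\varepsilon x_\ell,$$
where $\varepsilon\in(0,M^{-3}]$ will be chosen in Step 4. Then $\|B\|<\gamma$, and both $\|B\|_\infty$ and $\|(I-B)^{-1}\|_\infty$ are at most $C$.

A period that starts from $x$ has three parts.

(a) There are $M^2$ steps that read $x$. The result is $z^0$.

(b) There are rounds $i=0,\dots,S-1$, each of $\lfloor1/h\rfloor$ steps. The reads in round $i$ run through a fixed cycle of length $J$ in which $z^j$ occurs $J\pi_{ij}$ times. The result of round $i$ is $z^{i+1}$.

(c) There is one step with delay zero. The result is $x'$.

The length of the period is $T=M^2+O(M)$.

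*Step 3: a typical period.* The *pattern* of a component records, for each round, either that it was not updated or which $z^j$ was read at its last update in that round. The rounds are independent. For a component in group $a$ and round $i$, these alternatives have limiting probabilities $e^{-\lambda_a}$ and $(1-e^{-\lambda_a})\pi_{ij}$ as $M\to\infty$.

Suppose for the moment that $\varepsilon=0$ and that every component is updated in (a). Then $z^0$ is constant on groups, with values $B_0\bar x$. Hence $\|z^S\|_\infty\le C\|\bar x\|_\infty$. Also $\bar z^S=A(\varphi)B_0\bar x$, where $A(\varphi)$ is a matrix polynomial, independent of $M$, in the frequencies $\varphi$ of the patterns within the groups. At the limiting frequencies, the averages $\bar z^i$ obey (2.3) for the schedule of Step 1, so $A(\varphi)=\bar A$ there.

Fix $\delta>0$ so that $\|(A(\varphi)-\bar A)B_0\|_\infty\le1$ whenever all frequencies are within $\delta$ of their limits. Let $\mathcal E$ be the event that they are, and that every component is updated in (a).

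We use McDiarmid's inequality [12]. If a function of $k$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(kb^2)}$. For the frequencies, $k=O(M)$ and $b=2/M$. Some component is missed in (a) with probability at most $N(1-c/M)^{M^2}$. Thus $\mathcal E$ fails with probability at most $Ce^{-cM}$.

Restoring $\varepsilon$ changes each $z^i$ by at most $C\varepsilon\|x\|_\infty$ in the maximum norm, by induction on $i$. Part (c) changes the averages by at most $C\|z^S\|_\infty/M$. Call $x\ne0$ *visible* if $\|\bar x\|_\infty\ge M^{-2}\|x\|_\infty$. Using (6.1), we obtain the following.
$$\text{If $x$ is visible and $\mathcal E$ occurs, then $x'$ is visible and }\|\bar x'\|_\infty\ge2\|\bar x\|_\infty.\tag{6.2}$$

*Step 4: the loss in an arbitrary period.* Fix the components chosen in a period, and fix $\nu\le T$. Then $x^\nu=Z(\varepsilon)x^0$, where $Z$ is a matrix polynomial of degree at most $T$. For $\varepsilon=1$ we have $B=I$, and so $Z(1)=I$.

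As the components and $\nu$ vary, the polynomials $\det Z$ have at most $e^{O(M^2\ln M)}$ complex roots in all. Choose $\varepsilon\in(0,M^{-3}]$ at distance at least $\eta=e^{-M^3}$ from all of them. Taking the product over the roots $\zeta$ of $\det Z$,
$$|\det Z(\varepsilon)|=\prod_\zeta\frac{|\varepsilon-\zeta|}{|1-\zeta|}\ge(\eta/2)^{NT}=e^{-O(M^6)}.$$
Since $\|Z(\varepsilon)\|_\infty\le C^T$, Cramer's rule gives, for every sequence of components,
$$\|x^{kT+\nu}\|_\infty\ge e^{-M^7}\|x^{kT}\|_\infty\qquad(0\le\nu\le T).\tag{6.3}$$
In particular, the iterates never vanish.

*Step 5: recovery.* Let $z=z^S$. Choose $\ell$ with $|(Bz-z)_\ell|\ge c\|z\|_\infty$, and choose $\ell'$ in another group. Updating $\ell$ in (c) and updating $\ell'$ in (c) give averages on the group of $\ell$ that differ by at least $c\|z\|_\infty/M$. In both cases $\|x'\|_\infty\le C\|z\|_\infty$, so at least one of the two outcomes is visible. Whatever happened earlier, $x'$ is therefore visible with probability at least $c/M$.

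Let $a_k$ be 1 if $x^{kT}$ is not visible, and 0 otherwise. Together with (6.2), we have shown that
$$E(a_{k+1}\mid\ell_0,\dots,\ell_{kT-1})\le(1-c/M)a_k+Ce^{-cM}.$$
Call a period *bad* if it starts from a vector that is not visible, or if $\mathcal E$ fails. By the strong law for bounded martingale differences, the bad periods have upper density at most $CMe^{-cM}$, with probability one.

Let $V(x)=\max(\|\bar x\|_\infty,M^{-2}\|x\|_\infty)$. By (6.3), $\ln V$ decreases by at most $M^7+2\ln M$ in a bad period. By (6.2), it increases by at least $\ln2$ in any other period. Hence, for large $M$,
$$\liminf_{k\to\infty}k^{-1}\ln V(x^{kT})\ge\ln2-CM^8e^{-cM}>0.$$
The intermediate steps are covered by (6.3). □

The delays in this example are mutually independent, since they are deterministic. They can instead be made stationary, by starting at a uniformly random point of the period. Every $q_\nu$ then has the same finitely supported distribution. Divergence persists if the polynomials for the initial partial periods are added to the list in Step 4. Thus neither the independence of the delays nor their common distribution can be dropped from Theorem 4.2 of [17].

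## 7. Asynchronous iteration for nonlinear contractions

We now replace $Bx$ in (2.1) by $F(x)$, where $F(0)=0$ and $\|F(x)-F(x')\|\le\gamma\|x-x'\|$. Here the constant in (5.2) is exact.

**Theorem 7.1.** *If $\gamma^2(1+e^{-1}\ln\kappa)<1$, then the variance converges for every such $F$, every $P$ with $\kappa(P)\le\kappa$, and all admissible delays. If $\gamma^2(1+e^{-1}\ln\kappa)>1$, then $E\|x^\nu\|^2$ is unbounded for some such $F$ and $P$, some bounded deterministic delays and some $x^0$.*

**Proof.** The argument for the first condition of Theorem 5.1 used only $\|y^\nu\|\le\gamma\|x^{r_\nu}\|$. This proves the first assertion.

For the second, choose $\gamma_0<\gamma$ with $\gamma_0^2(1+e^{-1}\ln\kappa)>1$, and let $\delta>0$ be small. By (5.2) there are a partition of $[0,\infty)$ into intervals $I_0,\dots,I_{k-1}$ and rates $\lambda_i\in[1,\kappa]$ such that
$$\theta_i=\int_{I_i}\lambda_ie^{-\lambda_is}ds>0,\qquad S=\sum_i\theta_i,\qquad\alpha=\gamma_0\sqrt S>1.$$
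By subdividing the intervals, we may assume that $k$ is prime and that each $\theta_i\le\delta S$.

For each point $a=(i,b)$ of $\mathbb Z_k^2$ take a block of $M>k^2$ components with rate $h\lambda_i$. Add a *starting block* of $M$ components with rate $h$. As before, $h$ makes the probabilities sum to 1, and it has order $1/M$.

Let $u_a$ equal $M^{-1/2}$ on block $a$ and zero elsewhere. For $a=(j,b)$ define the line $L_a=\{(i,ji+b):i\in\mathbb Z_k\}$. Distinct lines share at most one point. Let $\mathcal C_a$ be the set of vectors with the following properties:

- the entries are 0 or $M^{-1/2}$;
- the support lies in the blocks of $L_a$;
- in the block of $L_a$ with first coordinate $i$, the fraction of non-zero entries is between $(1-\delta)\theta_i$ and $(1+\delta)\theta_i$.

Define $F(0)=0$ and
$$F(\alpha^nx)=\alpha^{n+1}u_a\qquad(x\in\mathcal C_a,\ n\ge0).$$

We check the Lipschitz constant. Every $x\in\mathcal C_a$ has $\|x\|^2\ge(1-\delta)S$. If $x,x'\in\mathcal C_a$ and $n\ge n'$, then looking at the support of $x$ gives
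$$\|\alpha^nx-\alpha^{n'}x'\|\ge(\alpha^n-\alpha^{n'})\|x\|.$$
If $x$ and $x'$ belong to different lines, their images are orthogonal and
$$x\cdot x'\le\frac{\delta(1+\delta)}{1-\delta}\|x\|\|x'\|.$$
So the Lipschitz constant is at most $\gamma_0(1+O(\delta))$, which is less than $\gamma$ for small $\delta$.

Let $x^0$ equal $\sqrt2/\gamma$ on the starting block and zero elsewhere, and put $F(x^0)=0$. List the points of $\mathbb Z_k^2$ as $a_1,\dots,a_{k^2}$. Put $F(x)=u_{a_i}$ when $x$ is obtained from $x^0$ by setting exactly $i$ starting components to zero.

These new arguments have norm at least $\sqrt2/\gamma$ and mutual distances at least $\sqrt2/\gamma$. They are orthogonal to the old arguments, and all values of $F$ have non-negative inner products. The Lipschitz constant therefore remains at most $\gamma$. By Kirszbraun's theorem [10], a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. We take such an extension.

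The first $k^2$ steps read $x^0$, and the iterate $x^i$ is labeled $a_i$. With positive probability these steps update distinct starting components, and then $F(x^i)=u_{a_i}$.

Generations $n=0,1,\dots$ follow. Each has one phase of $M^2$ steps for each $a$, and the result of that phase is labeled $a$. In it, a step of age $t$ with $th\in I_i$ reads the iterate of the preceding generation whose label is the point of $L_a$ with first coordinate $i$. Generation 0 reads the starting iterates. The delays are at most $2k^2M^2$.

Suppose that, for every $a'$, the preceding iterate with label $a'$ has image $\alpha^nu_{a'}$. Suppose also that every component is updated during phase $a$. The result then vanishes outside the blocks of $L_a$. In the block of $L_a$ with first coordinate $i$, it equals $\alpha^nM^{-1/2}$ where the age $t$ of the last update satisfies $th\in I_i$, and is zero elsewhere.

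The expected fraction of such components tends to $\theta_i$ as $M\to\infty$. This fraction is determined by the last $O(M)$ choices, so McDiarmid's inequality applies. Thus all results of the generation lie in their sets $\alpha^n\mathcal C_a$ with a probability that is at least some $\pi_M$, independent of $n$, with $\pi_M\to1$.

At the end of generation $n$ we have $E\|x^\nu\|^2\ge c(\pi_M\alpha^2)^n$ for some $c>0$. It remains to choose $M$ with $\pi_M\alpha^2>1$. □

## 8. Comparison of the thresholds

The *threshold* for a property is the supremum of the $\gamma$ for which the property holds in every system of the class considered with $\sigma(B)\le\gamma$. For nonlinear maps, the Lipschitz constant replaces $\sigma(B)$. For all dimensions, $\kappa(P)\le\kappa$ and bounded admissible delays, our results are as follows.

| Property | Reciprocal of the threshold |
|---|---|
| The expectation converges (linear) | $g(\kappa)$ |
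| The variance converges (linear) | between $g(\kappa)$ and $g(\kappa)+2$ |
| Convergence with probability one (linear) | between $g(\kappa)$ and $g(\kappa)+2$ |
| The variance converges (nonlinear) | $(1+e^{-1}\ln\kappa)^{1/2}$ |

For $\kappa=1$, the lower bounds in the linear case come from $B=\gamma I$ with $\gamma>1$. As $\kappa\to\infty$, the three linear thresholds are asymptotic to $2/\sqrt{\ln\kappa}$, and the nonlinear threshold is asymptotic to $\sqrt{e/\ln\kappa}$. In the setting of [17] the threshold is 1 for every $\kappa$.

The numbers $2\ln g(\kappa)$ and $\ln(1+e^{-1}\ln\kappa)$ are the largest information radii [16], of orders 2 and $\infty$, of the exponential distributions with rates in $[1,\kappa]$. They measure how much the age of a stored value reveals about its component.

**Theorem 8.1.** *Let $N\ge2$, $\kappa\ge1$ and $\tau\ge2$. Consider linear systems with at most $N$ components, $\kappa(P)\le\kappa$, and admissible delays at most $\tau$. The threshold for the variance lies between two absolute constant multiples of $n^{-1/2}$, where $n=\min\{N,1+\ln\kappa,\ln\tau\}$.*

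**Proof.** The lower bound follows from the first and third conditions of Theorem 5.1. If $n$ exceeds a large absolute constant, apply Theorem 5.2 with the largest power of 2 not exceeding $n/2$ as the dimension. That example meets all three restrictions and has norm at most $48/\sqrt n$. For the remaining values of $n$, use $B=2I$ with equal probabilities and no delay. □

## 9. Conclusions

For time-varying delays, the update probabilities determine how much is gained by choosing components at random. The quantity $\rho_P(B)$ equals $\rho(B)$ for equal probabilities, and its supremum over all probabilities is $\rho(|B|)$. Between these extremes, the weighting condition must be strengthened by a factor asymptotic to $\frac12\sqrt{\ln\kappa}$. This factor grows slowly, so a moderate margin in the weighting condition covers a wide range of rates.

We have located the reciprocal of the linear threshold for the variance only within an additive constant of 2, and we have not treated the case $\rho_P(B)=1$. The examples use long delays and read old iterates out of order. It would be interesting to know the threshold when the read indices are required to be non-decreasing.

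## References

[1] H. Avron, A. Druinsky, A. Gupta, Revisiting asynchronous linear solvers: provable convergence rate through randomization, J. ACM 62 (2015), Article 51.

[2] G. Baudet, Asynchronous iterative methods for multiprocessors, J. ACM 25 (1978) 226–244.

[3] M.A. Berger, Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992) 21–27.

[4] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[5] E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605, 2026.

[6] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[7] G.H. Hardy, J.E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math. 54 (1930) 81–116.

[8] R. Hannah, W. Yin, More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones, arXiv:1708.05136, 2017.

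[9] R.-Q. Jia, Subdivision schemes in $L_p$ spaces, Adv. Comput. Math. 3 (1995) 309–341.

[10] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[11] S. Lale, O. Teke, B. Hassibi, A. Anandkumar, Stability and identification of random asynchronous linear time-invariant systems, arXiv:2012.04160, 2020.

[12] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989, Cambridge University Press, 1989, pp. 148–188.

[13] M. Ogura, V.M. Preciado, R. Jungers, Efficient method for computing lower bounds on the $p$-radius of switched linear systems, arXiv:1503.03034, 2015.

[14] Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM J. Sci. Comput. 38 (2016) A2851–A2879.

[15] V.Yu. Protasov, The generalized joint spectral radius. A geometric approach, Izv. Math. 61 (1997) 995–1030.

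[16] R. Sibson, Information radius, Z. Wahrsch. Verw. Gebiete 14 (1969) 149–160.

[17] J.C. Strikwerda, A probabilistic analysis of asynchronous iteration, Linear Algebra Appl. 349 (2002) 125–154.

[18] Y. Wang, Two-scale dilation equations and the mean spectral radius, Random Comput. Dynam. 4 (1996) 49–72.

[19] X. Wu, C. Liu, S. Magnússon, M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, arXiv:2305.08535, 2023.
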